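# THE SHORTEST WINDOW FOR UNLIMITED SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local reconstruction theorem of Bhandari, Krahmer and Raskar unfolds a bounded, π-bandlimited signal from about $7\rho$ consecutive modulo samples, where $\rho$ is the ratio of the amplitude bound to the ADC threshold. We ask how short such a window can be. For exact samples and a fixed sampling period $T<1/3$, the shortest window that unfolds every such signal up to a constant has length
$$2s\rho+\big(s(1-s^2)\rho\big)^{1/3}\big((\log\rho)^{2/3}+o(1)\big),\qquad s=\sin(\pi T/2),$$
as $\rho\to\infty$. A constructive algorithm attains this length. We also find the leading-order trade-off between window length and precision when the sample errors are exponentially small in the window length, both for full unfolding and for unfolding up to a polynomial of any fixed degree. For $T\ge1/3$ and $\rho\ge2$, no finite window suffices.

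**Index Terms**— Modulo sampling, local reconstruction, bandlimited extrapolation, integer-valued polynomials, Airy asymptotics.

## 1. INTRODUCTION

### 1.1. Local Reconstruction in Theory

A self-reset ADC records $\mathcal M_\lambda(g)$, the representative in $[-\lambda,\lambda)$ of its input $g$ modulo $2\lambda$ [2]. The full sequence of modulo samples determines a finite-energy bandlimited signal at any rate above Nyquist [3, 4], and does so stably under an energy bound [5]. For periodic signals there are guarantees that use one period of data [6, 7].

The study of spike recovery in [1] required a different statement, because only a finite stretch of data is available. Let $g$ be π-bandlimited with $\|g\|_\infty\le\beta$, and put $\rho=\beta/\lambda$. Theorem 2 of [1] recovers $N'$ consecutive samples, up to a common multiple of $2\lambda$, from $N$ modulo samples when
$$T\le \frac1{2\pi e},\qquad N\ge N'+7\rho. \tag{1}$$
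Yan et al. [8] relax the first condition to $T<1/\pi$. They fix the integration constants using blocks of length $\lceil4(\rho+2^{L-2})\rceil$, where $L$ is the difference order. Both results are sufficient conditions, and in neither does the coefficient of $\rho$ improve with faster sampling. We know of no converse. *What is the shortest window on which unfolding is possible?*

### 1.2. Local Reconstruction at Finite Precision

A ramp that rises by $2\lambda$ per sample is invisible to the ADC. It can be ruled out only because it eventually violates the amplitude bound. Checking that bound inside the window calls for about $2\rho$ samples.

Oversampled data, however, also constrain a signal outside the window. Landau [9] showed that exact samples allow exponentially accurate extrapolation to a longer interval, and that noise severely limits this effect; see also [10]. A decoder can therefore reject a ramp whose violation occurs where no sample was taken. How far it can look depends on the precision of the data.

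### 1.3. Our Contribution

Write $\Omega=\pi T$, $s=\sin(\Omega/2)$ and $c=\cos(\Omega/2)$. The following results hold for fixed $T<1/3$ as $\rho\to\infty$.

1. For exact samples we determine the shortest window to within $o(\rho^{1/3})$ (Theorem 1). At $T=1/(2\pi e)$, the coefficient $7$ in (1) becomes $2s\approx0.184$, which cannot be lowered. Algorithm 1 attains the bound.
2. For errors of size $\lambda e^{-\gamma\rho}$ we find the optimal coefficient for every $\gamma>0$. It decreases from $2$ to $2s$, and reaches $2s$ at a finite value of $\gamma$. An analogous law, on the scale $\rho^{1/d}$, governs unfolding up to a polynomial of degree below $d$ (Theorem 2).

Several ingredients have earlier sources. The differencing step is from [1, 2], and its arithmetic goes back to Pólya [11]. First-order extrapolation from exact data is Landau's [9], and the factor $1/s$ is familiar from Videnskii's inequality on an arc [12]. The potential in Section 3.3 solves a constrained equilibrium problem of Rakhmanov's type [13]. What we add are the unfolding thresholds, including the constructions that show them to be sharp.

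## 2. UNLIMITED SAMPLING ON A FINITE WINDOW

We rescale and center time so that the samples lie at the nodes
$$x_n=n-\tfrac{N-1}2,\qquad 0\le n<N.$$
For even $N$ these are half-integers. Signals belong to $\mathcal B_\Omega$, the entire functions of exponential type at most $\Omega$ that are real and bounded on $\mathbb R$. The supremum norm on $\mathbb R$ is $\|\cdot\|$. For $h\in\mathcal B_\Omega$ and $\Omega<\pi$ we have [14, Chs. 6, 11]
$$|h(z)|\le\|h\|e^{\Omega|\operatorname{Im}z|},\qquad \|h(\cdot+1)-h\|\le2s\|h\|. \tag{2}$$

The data and the integer *folding numbers* are
$$y_n=\mathcal M_\lambda\big(g(x_n)+e_n\big),\qquad k_n=\frac{g(x_n)+e_n-y_n}{2\lambda},$$
where $\|g\|\le\beta$ and $|e_n|\le\varepsilon\lambda$. Let $\Delta$ be the forward difference, and $\Delta_q$ the difference with step $q$.

For $d\ge1$, let $N_d(\rho,\varepsilon)$ be the least $N>d$ for which the data always determine $\Delta^dk$. Sliding the window shows that every larger $N$ then works too. The task in [1] corresponds to $N_1(\rho,0)$.

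**Lemma 1.** *A length $N>d$ fails if and only if there are $h\in\mathcal B_\Omega$ and integers $p_n$ with*
$$\|h\|\le\rho,\qquad |h(x_n)-p_n|\le\varepsilon,\qquad \Delta^dp\not\equiv0. \tag{3}$$

*Proof.* Given two explanations $(g,e)$ and $(g',e')$ of the same data, take $h=(g-g')/2\lambda$ and $p=k-k'$. Conversely, take $g=-g'=\lambda h$ and $e_n=-e_n'=\lambda(p_n-h(x_n))$. The inputs to the fold are then $\pm\lambda p_n$, which differ by $2\lambda p_n$. ∎

If $T\ge1/3$ and $\rho\ge2$, then $h(x)=2\cos(\pi(x-x_0)/3)$ satisfies (3) for all $N>d$, so $N_d=\infty$. From now on $T<1/3$ is fixed, which means $2s<1$.

**Lemma 2.** *Suppose (3) holds, $N>L$, and $(2s)^L\rho+2^L\varepsilon<1$. Then $p_n=p(x_n)$ for a polynomial $p$ of degree $D$ with $d\le D<L$. Its leading coefficient has modulus at least $1/D!$, and*
$$N\le D\big(2(\rho+1)^{1/D}+1\big).$$

*Proof.* By (2), the integers $\Delta^Lp_n$ have modulus below $1$, so they vanish. Thus $p_n$ is an integer combination of the $\binom nj$ with $j<L$. For $q=\lfloor(N-1)/D\rfloor$ we get $q^D\le|\Delta_q^Dp_0|\le2^D(\rho+1)$. Finally, $N\le D(q+1)$. ∎

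## 3. THE SHORTEST WINDOW

### 3.1. Reconstruction from Exact Samples

The decisive quantity is the least amplitude of a signal that imitates a ramp on the window:
$$\Lambda_N=\min\{\|h\|:\ h\in\mathcal B_\Omega,\ h(x_n)=x_n\text{ for all }n\}.$$
Any finite data can be interpolated in $\mathcal B_\Omega$, and the minimum is attained by (2) and Montel's theorem. If $N$ is even and $\Lambda_N\le\rho-\frac12$, then $h+\frac12$ satisfies (3) with $d=1$, so unfolding fails.

In the other direction, the least norm of an interpolant is a norm on $\mathbb R^N$. The Hahn–Banach theorem gives a linear functional $\ell$ of the $N$ samples with
$$\ell(1)=0,\qquad \ell(x)=1,\qquad |\ell(h)|\le\|h\|/\Lambda\quad(h\in\mathcal B_\Omega), \tag{4}$$
where $\Lambda=\Lambda_N$. The first condition is obtained by passing to the odd part of $\ell$. This filter depends only on $N$ and $T$.

> **Algorithm 1: Unfolding on a Short Window**
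>
> **Data:** Exact samples $y_n$, threshold $\lambda$, order $L$, and a filter $\ell$ satisfying (4).
>
> **Result:** $g(x_n)$, up to a common multiple of $2\lambda$.
>
> 1. Sum the sequence $(\mathcal M_\lambda(\Delta^Ly)-\Delta^Ly)/2\lambda$ repeatedly, $L$ times, with zero initial values. Call the result $\tilde k$ and set $v=y/2\lambda+\tilde k$.
> 2. For $j=L-1,\dots,2$, put $q=\lfloor(N-1)/j\rfloor$ and subtract $\operatorname{round}(q^{-j}\Delta_q^jv_0)\binom nj$ from $v_n$.
> 3. Subtract $\operatorname{round}(\ell(v))\,n$ from $v_n$, and return $2\lambda v$.

Once $\ell$ is known, the cost is $O(NL)$ arithmetic operations. The algorithm is correct provided
$$(2s)^L\rho<1,\qquad N>L,\qquad \Big\lfloor\frac{N-1}j\Big\rfloor>2\rho^{1/j}\ \ (2\le j<L),\qquad \Lambda>\rho. \tag{5}$$
Indeed, (2) gives $|\Delta^Lg|<\lambda$, so $\Delta^L\tilde k=\Delta^Lk$. Hence
$$v_n=\frac{g(x_n)}{2\lambda}+\sum_{j<L}m_j\binom nj,\qquad m_j\in\mathbb Z.$$
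In Step 2 the signal contributes at most $(2/q)^j\rho/2<\frac12$ to the number being rounded. In Step 3 it contributes at most $\rho/2\Lambda<\frac12$. So $m_{L-1},\dots,m_1$ are removed in turn.

With $L=O(\log\rho)$, the first three conditions in (5) hold once $N\ge L(2\sqrt\rho+1)$ and $\rho\ge1$. It remains to find $\Lambda_N$.

### 3.2. A Sharp Condition for Exact Samples

Put
$$\phi(\theta)=s^{-1}\arcsin(s\sin\theta),\qquad w=w(X)=(c^2X/2)^{1/3}.$$
Since $\phi''=-c^2\sin\theta\,(1-s^2\sin^2\theta)^{-3/2}$, we have
$$X\phi(\theta)=X\theta-\tfrac13(w\theta)^3+O(X|\theta|^5),\qquad 0\le\phi'(\theta)\le1-c^2(1-\cos\theta). \tag{6}$$
The first formula holds for complex $\theta$ near $0$, and the second on $[-\frac\pi2,\frac\pi2]$. Expand
$$\sin(X\phi(\theta))=\sum_{j>0\text{ odd}}\alpha_j(X)\sin j\theta,\qquad \alpha_j(X)=\frac4\pi\int_0^{\pi/2}\sin(X\phi)\sin j\theta\,d\theta. \tag{7}$$
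For even $m\ge0$, telescoping and the Riemann–Lebesgue lemma give
$$G_m(X):=\sum_{j>m}\alpha_j(X)=\frac2\pi\int_0^{\pi/2}\frac{\sin(X\phi)\cos m\theta}{\sin\theta}\,d\theta.$$

We compare $G_m$ with the Airy integral
$$Q(t)=\int_t^\infty\!\operatorname{Ai}=\frac i{2\pi}\int_{\operatorname{Im}v=1}\!\!e^{i(tv+v^3/3)}\frac{dv}v=\frac12-\frac1\pi\int_0^\infty\sin\Big(tv+\frac{v^3}3\Big)\frac{dv}v .$$
By [15, Ch. 9], $Q(-\infty)=1$ and $Q(0)=\frac13$. On $[0,\infty)$ the function $Q$ is positive and decreasing, and
$$Q(t)\sim(2\sqrt\pi)^{-1}t^{-3/4}e^{-\frac23t^{3/2}}\qquad(t\to\infty). \tag{8}$$
We also need
$$|1-Q(t)|\le0.96\qquad(t\le0). \tag{9}$$
To see this, let $a_1\approx-2.338$ and $a_2\approx-4.088$ be the first zeros of $\operatorname{Ai}$, and recall that $|\operatorname{Ai}|<0.54$. The lobes to the left of $a_1$ alternate in sign and have decreasing areas [16]. So for $t\le a_1$, $|1-Q(t)|$ is at most the area over $[a_2,a_1]$, which is below $0.96$. On $[a_1,0]$, $Q$ is monotone.

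**Lemma 3.** *Let $t=(m-X)/w(X)$. As $X\to\infty$, uniformly in even $m\ge0$,*

*(i) $G_m(X)=Q(t)+O(e^{-t}w^{-2})$;*

*(ii) $G_m(X)=Q(t)+o(1)$.*

*Also, (iii) $G_m(X)$ is exponentially small in $m$, uniformly for $0\le X\le m/2$.*

*Proof.* Write
$$G_m=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\sin(X\phi)}{\sin\theta}\,e^{im\theta}d\theta.$$
The integrand is π-periodic and holomorphic in a fixed strip, so we may move the path to $\theta=\xi+i\kappa$. There $|\sin\theta|\ge\kappa$ and
$$|e^{im\theta\mp iX\phi}|=\exp\big(-m\kappa\pm X\kappa\phi'(\xi)+O(X\kappa^3)\big).$$
A small fixed $\kappa$ proves (iii).

For (i), take $\kappa=1/w$. The term containing $e^{+iX\phi}$ contributes $O(we^{-t-X/w})$. By (6), the other exponential is $O(e^{-t-c_1(w\xi)^2})$ for some $c_1>0$, so the range $|w\xi|>w^{1/3}$ is negligible. On the remaining range put $\theta=v/w$. Then
$$\frac{e^{im\theta-iX\phi}}{\sin\theta}\,d\theta=e^{i(tv+v^3/3)}\big(1+O(|v|^5w^{-2})\big)\frac{dv}v .$$
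Since $|e^{i(tv+v^3/3)}|=e^{1/3-t-(\operatorname{Re}v)^2}$ on $\operatorname{Im}v=1$, (i) follows.

For (ii), write $G_m=I(m)+I(-m)$, where
$$I(\mu)=\frac1\pi\int_0^{\pi/2}\frac{\sin(X\phi-\mu\theta)}{\sin\theta}\,d\theta .$$
Fix a large $A$. On $[A/w,\pi/2]$ the second derivative of the phase has modulus at least $c^2X\sin(A/w)$, whatever $\mu$ is. By van der Corput's second-derivative test with a monotone amplitude [17, Ch. VIII], this part is $O(A^{-3/2})$. The same bound holds for the part $v>A$ of the real integral for $Q$.

On $[0,A/w]$, using (6) and replacing $1/\sin\theta$ by $1/\theta$ costs $O(A^5w^{-2})$. Letting $X\to\infty$ and then $A\to\infty$ gives
$$I(\mu)=Q\big((\mu-X)/w\big)-\tfrac12+o(1)$$
uniformly in real $\mu$. In particular $I(-m)=\frac12+o(1)$. ∎

**Lemma 4.** *As $N\to\infty$ through even values,*
$$2s\Lambda_N=N-w(N)\big((\log N)^{2/3}+o(1)\big).$$

*Proof.* Put $t_N=(\log N)^{2/3}$ and fix $\delta>0$.

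*Lower bound.* Let $R=N/2s$, let $h$ be extremal, and set $f(z)=h(z)-z$. We may assume $\|h\|\le R$.

On $\mathbb C$ slit along the real rays $|x|\ge R$, the function $\tau(z)=\sqrt{(R-z)/(R+z)}$ is a conformal map onto the right half-plane. Put
$$W=\sqrt{R^2-z^2}=\frac{2R\tau}{1+\tau^2}.$$
Then $\operatorname{Re}W\ge|\operatorname{Im}z|$ and $|R+W|\ge\max(R,|z|)$. By (2), the function $fe^{-\Omega W}/(2(R+W))$ is bounded by $1$. It vanishes at the nodes.

Take the real point $x$ with $2sx=N-t\,w(N)$, where $t=t_N+\delta$. Write $\tau=\tau(x)$ and $\tau_n=\tau(x_n)$, so that $\tau<\tau_n$ for large $N$. Dividing out the Blaschke factors of the nodes gives
$$\log|f(x)|\le\log4R+\frac{2\Omega R\tau}{1+\tau^2}-2\sum_n\operatorname{artanh}\frac\tau{\tau_n}. \tag{10}$$
The nodes are the midpoints of the unit cells of $[-sR,sR]$. Hence
$$\sum_n\tau_n^{-1}=R\int_{-s}^s\Big(\frac{1+v}{1-v}\Big)^{1/2}dv+O(1)=R\Omega+O(1),$$
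$$\sum_n\tau_n^{-3}=R\int_{-s}^s\Big(\frac{1+v}{1-v}\Big)^{3/2}dv+O(1)=R\Big(\frac{8s}c-3\Omega\Big)+O(1).$$
Insert $\operatorname{artanh}v\ge v+v^3/3$ and $\tau^2=tw(N)/(2N-tw(N))$ into (10). The terms containing $\Omega$ cancel through order $\tau^3$, leaving
$$\log|f(x)|\le\log4R-\frac{8N\tau^3}{3c}+O(\tau+N\tau^5)=\log4R-\tfrac23t^{3/2}+o(1).$$
Since $t^{3/2}\ge\log N+\frac32\delta(\log N)^{1/3}$, we get $f(x)=o(N^{1/3})$. Therefore $\Lambda_N\ge x-o(N^{1/3})$.

*Upper bound.* Define
$$H(X)=\sum_{j<N}j\,\alpha_j(X),\qquad h(x)=\frac{H(2sx)}{2s}.$$
The function $h$ is odd. It belongs to $\mathcal B_\Omega$ by (7), because $0\le2s\phi\le\Omega$ on $[0,\frac\pi2]$.

Differentiating (7) at $\theta=0$ gives $\sum_jj\alpha_j(X)=X$. At a node, $2x_n$ is an odd integer, so $\sin(2x_n\arcsin(s\sin\theta))$ is a polynomial in $\sin\theta$ of degree $2|x_n|<N$. Thus $\alpha_j(2sx_n)=0$ for $j>N$, and $h(x_n)=x_n$.

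Summation by parts, with $m$ running over even integers, gives
$$H=X-(N+1)G_N-2\sum_{m>N}G_m=G_0+2\sum_{0<m<N}G_m-(N-1)G_N. \tag{11}$$
Put $X_0=N-w(N)(t_N-\delta)$ and $t=(N-X)/w(X)$. We bound $H$ on three ranges.

For $0\le X\le N/2$, Lemma 3(iii) gives $H=X+o(1)$.

For $N/2\le X\le N$, Lemma 3(i) and the first form of (11) give
$$H=X-(N+1)Q(t)-S+O(N^{1/3}e^{-t}),$$
where $S=2\sum_{m>N}Q((m-X)/w(X))$ satisfies $0\le S=O(N^{1/3})$. Since $Q(t)\le\frac13$, we have $H>0$. If $X\le X_0$, then $t\ge t_N-\delta$, so $H\le X_0+o(N^{1/3})$. If $X\ge X_0$, then $t\le t_N-\delta/2$ for large $N$, and (8) gives
$$NQ(t)\ge N^{1/3}\exp\big(\tfrac\delta4(\log N)^{1/3}\big).$$
This eventually exceeds any multiple of $N^{1/3}t_N$, so $H\le X_0$.

For $X\ge N$, use the second form of (11). For each fixed $A$, all but $O(AN^{1/3})$ of the indices $m<N$ satisfy $(m-X)/w(X)\le-A$. Lemma 3(ii) and $Q(-\infty)=1$ therefore give
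$$H=(N-1)(1-Q(t))+o(N)$$
uniformly in $X$. By (9), $|H|\le0.97N$ for large $N$.

Altogether, $2s\Lambda_N\le X_0+o(N^{1/3})$. Since $\delta$ was arbitrary, the lemma follows. ∎

Now take an even $N$ within $2$ of $2s\rho+(sc^2\rho)^{1/3}((\log\rho)^{2/3}\pm\delta)$. Lemma 4 gives
$$2s(\Lambda_N-\rho)=(\pm\delta+o(1))(sc^2\rho)^{1/3}.$$
With the plus sign, (5) holds for large $\rho$. With the minus sign, $\Lambda_N<\rho-\frac12$ and unfolding fails. This proves the first main result.

**Theorem 1** (Sharp local reconstruction). *Fix $0<T<1/3$. As $\rho\to\infty$,*
$$N_1(\rho,0)=2s\rho+(sc^2\rho)^{1/3}\big((\log\rho)^{2/3}+o(1)\big).$$
*Algorithm 1 succeeds with a window of this asymptotic length.*

The ambiguity below the threshold is a ramp, so it prevents the joint unfolding of even two samples. For $N'\ge2$, the optimal replacement for $N'+7\rho$ in (1) is thus $\max(N',N_1(\rho,0))$, to the accuracy of the theorem.

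### 3.3. Trading Precision for Window Length

For $0\le a<1$ define $b=\sqrt{s^2+c^2a^2}$ and
$$\Gamma(a)=\int_0^{\pi/2}\log\left|\frac{\sin(\psi+\Omega/2)}{\sin(\psi-\Omega/2)}\right|\frac{(1-a^2)\sin\psi\cos\psi}{\sqrt{\sin^2\psi+a^2\cos^2\psi}}\,d\psi. \tag{12}$$
The function $\Gamma$ is continuous and strictly decreasing, and $\Gamma(1^-)=0$. Integration by parts gives
$$\Gamma(0)=2sc\;\mathrm{p.v.}\!\int_0^1\frac{dv}{c^2-v^2}=2s\log\cot\frac\Omega4 .$$

On the upper half-plane let
$$\Phi(z)=2\arctan\left(\frac sc\sqrt{\frac{z^2-1}{z^2-a^2}}\right),$$
where the root has positive real part. Then $\Phi$ is holomorphic, $0<\operatorname{Re}\Phi<\pi$, and $\Phi=\Omega+O(|z|^{-2})$ at infinity.

Put $\sigma(x)=\pi^{-1}\operatorname{Re}\Phi(x+i0)$. This function is even. It equals $1$ on $(a,b)$ and $0$ on $(b,1)$, and lies strictly between these values on $(0,a)\cup(1,\infty)$. On the last set $\operatorname{Im}\Phi=0$, while on $(a,1)$
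$$\operatorname{Im}\Phi=\log\left|\frac{1+v}{1-v}\right|>0,\qquad v=\frac sc\sqrt{\frac{1-x^2}{x^2-a^2}}. \tag{13}$$

Define
$$u(z)=-\Gamma(a)+\int_0^\infty\log\left|1-\frac{z^2}{x^2}\right|\sigma(x)\,dx .$$
For $z=\xi+i\eta$ with $\eta>0$, we have $u_\eta+iu_\xi=\Phi$. Indeed, both sides are holomorphic and real on the imaginary axis, and both have the Poisson integral of $\pi\sigma$ as real part. The substitution $x^2=\sin^2\psi+a^2\cos^2\psi$ shows that the integral of (13) over $(a,1)$ is $\Gamma(a)$.

Consequently:

- $u=-\Gamma(a)$ on $[0,a]$, $u$ increases strictly on $[a,1]$, and $u=0$ on $[1,\infty)$.
- On the positive axis, $u$ is Lipschitz near $1$, and near $a$ if $a>0$.
- $0<u_\eta<\pi$ for $\eta>0$, and $u(z)-\Omega|\operatorname{Im}z|$ is bounded.

For $R>0$ put $U(z)=Ru(z/R)$.

**Lemma 5.** *There is an even entire function $E$ with a set $Z$ of simple zeros, all half-integers, such that*
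$$(2+|z|)^{-C}\min\{1,\operatorname{dist}(z,Z)\}\le|E(z)|e^{-U(z)}\le(2+|z|)^C \tag{14}$$
*for an absolute constant $C$. For integers $j\ge1$, the point $j-\frac12$ is in $Z$ if $[j-1,j]\subset[aR,bR]$, and is not in $Z$ if $[j-1,j]\subset[bR,R]$.*

*Proof.* Let $\nu(x)=\int_0^x\sigma(t/R)\,dt$. Put $\pm(j-\frac12)$ in $Z$ exactly when $\lfloor\nu(j)\rfloor>\lfloor\nu(j-1)\rfloor$. This gives the last assertion. Set
$$E(z)=e^{-\Gamma(a)R}\prod_{\zeta\in Z,\ \zeta>0}(1-z^2/\zeta^2).$$
Because $0\le\sigma\le1$, the counting function $n(x)$ of the positive zeros satisfies $|n-\nu|\le\min(2,4x)$. For $|\operatorname{Im}z|\ge1$, integration by parts gives
$$\log|E(z)|-U(z)=-\operatorname{Re}\int_0^\infty(n-\nu)(x)\frac{2z^2}{x(x^2-z^2)}\,dx=O(\log(2+|z|)).$$
For $z=\xi+i\eta$ with $|\eta|<1$, use
$$\frac{|E(z)|^2}{|E(\xi+i)|^2}=\prod_{\zeta\in Z}\frac{(\xi-\zeta)^2+\eta^2}{(\xi-\zeta)^2+1}.$$
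This ratio is at most $1$. Since $Z$ is 1-separated, it is at least an absolute constant times $\min\{1,\operatorname{dist}(z,Z)\}^2$. Finally, $0\le U(\xi+i)-U(z)\le\pi$. ∎

The same function $E$ yields both an extrapolation bound and a matching interpolant.

**Lemma 6.** *Fix $a\in[0,1)$, $\delta\in(0,1)$, $d$ and $A$. Let $p$ be a real polynomial with $|p(z)|\le R^A(1+|z|)^d$. The following hold for large $R$, uniformly in $p$.*

*(i) Suppose $h\in\mathcal B_\Omega$, $\|h\|\le R^A$, and $|h-p|\le e^{-\Gamma(a)R}$ at all half-integers with $|x|\le bR+\frac12$. Then $|h-p|\le1$ on the interval $|x|\le(1-\delta)R$.*

*(ii) There is $h\in\mathcal B_\Omega$ with*
$$\|h\|\le1+\max_{|x|\le(1+\delta)R}|p(x)|$$
*and $|h-p|\le e^{-\Gamma(a)R}$ at all half-integers with $|x|\le bR-\frac12$. If $a=0$, then $h=p$ at those points.*

*Proof.* (i) Put $f=h-p$ and $E_1=EP$. Here $P$ is monic, with $\lceil C\rceil+d+2$ distinct integer zeros in $[2R,3R]$. By (2) and (14), $f/E_1\to0$ on the circles $|z|=j+\frac14$ as $j\to\infty$. The residue theorem gives
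$$f(x)=\sum_{E_1(\zeta)=0}\frac{f(\zeta)}{E_1'(\zeta)}\,\frac{E_1(x)}{x-\zeta}.$$
At every zero, (14) implies
$$|E_1'(\zeta)|\ge R^{-O(1)}(1+|\zeta|)^{d+2}e^{U(\zeta)}.$$
If $|\zeta|\le bR+\frac12$, then $|f(\zeta)|\le e^{-\Gamma(a)R}\le e^{U(\zeta)}$. All other zeros have $|\zeta|>R-\frac12$. There $U(\zeta)\ge-O(1)$ and $|f(\zeta)|\le2R^A(1+|\zeta|)^d$. Hence $\sum|f(\zeta)/E_1'(\zeta)|\le R^{O(1)}$.

Since $E_1$ is a product of real linear factors, $|E_1(x)/(x-\zeta)|\le|E_1(x+i)|$. For $|x|\le(1-\delta)R$ we obtain
$$|f(x)|\le R^{O(1)}e^{Ru(1-\delta)},$$
which tends to $0$.

(ii) Now let $P$ be monic with $\lceil C\rceil$ distinct zeros in $Z\cap[2R,3R]$. These exist for large $R$, since $\sigma$ is bounded below on $[2,3]$. Put $E_2=E/P$. Then (14) gives
$$|E_2(x)|\le|E_2(x+i)|\le R^{O(1)}e^{U(x)}\qquad(x\in\mathbb R), \tag{15}$$
and $|E_2(z)|\ge R^{-O(1)}\min(1,|\operatorname{Im}z|)e^{U(z)}$ for $|z|=O(R)$.

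Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $|\xi|\le1+\delta/2$ and vanishes for $|\xi|\ge1+\delta$. Choose $Y$ so that $u\ge\Omega|\eta|/2$ whenever $|\eta|\ge Y$. Let $\chi_0$ be a smooth cutoff that equals $1$ on $[-Y,Y]$ and is supported in $[-2Y,2Y]$. For a fixed large $M$, form the almost analytic extension [18, §3.1]
$$\tilde\chi(\xi+i\eta)=\chi_0(\eta)\sum_{j\le M}\chi^{(j)}(\xi)\frac{(i\eta)^j}{j!}.$$
Then $\bar\partial\tilde\chi=O(|\eta|^M)$. On the support of $\bar\partial\tilde\chi$, either $|\eta|\ge Y$ or $1+\delta/2\le|\xi|\le1+\delta$. In the second region $u(\xi)=0$ and $\operatorname{Re}\Phi$ has a positive lower bound. So $u\ge c_2|\eta|$ on the whole support, for some $c_2>0$.

Put $F(z)=p(z)\tilde\chi(z/R)$ and $V=\bar\partial F/E_2$, with $V=0$ on $\mathbb R$. The function $V$ is continuous and supported in a disc of radius $O(R)$. It satisfies
$$|V(z)|\le C_MR^{O(1)-M}\frac{|\operatorname{Im}z|^Me^{-c_2|\operatorname{Im}z|}}{\min(1,|\operatorname{Im}z|)}\le C_M'R^{O(1)-M},$$
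where the exponent $O(1)$ does not depend on $M$. Define
$$h(z)=F(z)-\frac{E_2(z)}\pi\int_{\mathbb C}\frac{V(\zeta)}{z-\zeta}\,dA(\zeta).$$
Then $\bar\partial h=0$ in the sense of distributions, so $h$ is entire. Its type is at most $\Omega$, by (14). On the real line, (15) gives
$$|h(x)-p(x)\chi(x/R)|\le R^{-1}e^{U(x)}$$
when $M$ and then $R$ are large. This proves the norm bound, since $U\le0$ on $\mathbb R$.

A half-integer with $|x|\le bR-\frac12$ is either a zero of $E_2$, where $h=p$, or satisfies $|x|<aR+\frac12$. In the second case $U(x)\le-\Gamma(a)R+O(1)$, which gives the required error bound. That case does not occur if $a=0$. Finally, replace $h(z)$ by $\frac12(h(z)+\overline{h(\bar z)})$ to make it real. ∎

We now apply these bounds to unfolding. Fix $d\ge1$ and $0<\gamma\le\infty$, and put
$$R_d=(2^{d-1}d!\,\rho)^{1/d},\qquad \varepsilon=e^{-\gamma R_d}. \tag{16}$$
Let $a$ solve $\Gamma(a)=\gamma$ if $\gamma<\Gamma(0)$, and let $a=0$ otherwise. Recall Chebyshev's theorem: the least maximum modulus on $[-r,r]$ of a monic polynomial of degree $d$ is $2^{1-d}r^d$. Below, $b'=\sqrt{s^2+c^2a'^2}$.

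*Sufficiency.* Take $a'\in(a,1)$ and a small $\delta>0$ with $(1+3\delta)\Gamma(a')<\gamma$. Put $R=(1+3\delta)R_d$, and let $N$ be the least even integer with $N\ge2b'R+2$.

Suppose (3) holds. Lemma 2 applies with $L=O(\log\rho)$. A degree $D>d$ would force $N=O(\rho^{1/(d+1)}\log\rho)$, which is false for large $\rho$. So $p$ has degree exactly $d$. Lagrange interpolation at $d+1$ central nodes gives the growth bound required in Lemma 6. Part (i), with parameter $a'$, and Chebyshev's theorem yield
$$\rho+1\ge\max_{|x|\le(1-\delta)R}|p|\ge\big((1-\delta)(1+3\delta)\big)^d\rho.$$
This is impossible for large $\rho$. Hence $N_d\le2b'R+4$.

*Necessity.* If $a>0$, take $a'\in(0,a)$ and a small $\delta>0$ with $(1-2\delta)\Gamma(a')>\gamma$. If $a=0$, take $a'=0$ and any small $\delta>0$. Put $R=(1-2\delta)R_d$ and $N=2\lfloor b'R\rfloor$.

Divide the monic Chebyshev polynomial of degree $d$ for $|x|\le(1+\delta)R$ by $d!$. Expand it in the basis $\binom{x+1/2}j$ and round the coefficients to integers. The top coefficient remains $1$. The resulting polynomial $p$ is integer-valued at the nodes, has $\Delta^dp=1$, and satisfies
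$$\max_{|x|\le(1+\delta)R}|p|\le\big((1+\delta)(1-2\delta)\big)^d\rho+O(R^{d-1})<\rho-2.$$
Lemma 6(ii), with parameter $a'$, supplies an $h$ satisfying (3). Hence $N_d>2\lfloor b'R\rfloor$.

Letting $a'\to a$ and $\delta\to0$ proves the second main result.

**Theorem 2** (Window length versus precision). *Fix $0<T<1/3$, $d\ge1$ and $0<\gamma\le\infty$. Define $R_d$ and $\varepsilon$ by (16), and $\Gamma$ by (12). As $\rho\to\infty$,*
$$N_d(\rho,\varepsilon)=\Big(2\sqrt{s^2+c^2a^2}+o(1)\Big)R_d,$$
*where $\Gamma(a)=\gamma$ if $\gamma<2s\log\cot(\Omega/4)$, and $a=0$ otherwise.*

For $d=1$ we have $R_1=\rho$. Precision beyond $\varepsilon=\tan(\Omega/4)^{2s\rho}$ gives no further gain at leading order. At the other end, monotonicity in $\varepsilon$ shows that $\log(1/\varepsilon)=o(\rho)$ forces $N_1\ge(2-o(1))\rho$. Any coefficient below $2$ therefore requires a number of accurate bits that grows at least linearly with $\rho$.

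Both theorems also hold for finite-energy signals. Each ambiguous $h$ above has $\|h\|<\rho$. Replace it by
$$h((1-\kappa)x)\,\frac{\sin(\kappa\Omega x)}{\kappa\Omega x},\qquad \kappa\downarrow0. \tag{17}$$
The node values converge to those of $h$, and a finite-energy interpolant of vanishing norm restores them exactly.

### 3.4. Numerical Demonstration

The example in [1] has $\beta=3.2511$, $\lambda=1/4$ and $0.0485\le T\le0.0486$. It uses 99 modulo samples to obtain seven unfolded values. Here $\rho<13.005$ and $(2s)^2\rho<0.31$, so we may take $L=2$. For $N=4$, choose
$$\ell(v)=v_2-v_1+\frac{v_3-3v_2+3v_1-v_0}{4s^2}.$$
Its response to $e^{i\omega x}$ is $2i\sin(\omega/2)\big(1-\sin^2(\omega/2)/s^2\big)$. Expanding this in a sine series on $[-\Omega,\Omega]$ gives, with $z_j=j/T$,
$$\ell(h)=\sum_{j\ge1}(-1)^{j+1}\mu_j\,\frac{h(z_j)-h(-z_j)}2,\qquad \mu_j=\frac{2(3-4s^2)z_j}{s\Omega\,(z_j^2-\frac14)(z_j^2-\frac94)}.$$
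The identity extends from finite-energy signals to all of $\mathcal B_\Omega$ by (17) and dominated convergence. Moreover,
$$\sum_j\mu_j\le\frac{6T^2\zeta(3)}{\pi s\,(1-T^2/4)(1-9T^2/4)}<0.072.$$
Thus (4) and (5) hold with $\Lambda=13.8$. For these parameters, **four** consecutive modulo samples unfold every admissible signal. The seven values sought in [1] can be obtained from those seven modulo samples alone.

The filter weights have absolute sum below $350$. The folding numbers therefore remain correct under errors up to $10^{-4}\lambda$, since $0.072\rho/2+350\cdot10^{-4}/2<\frac12$.

## 4. CONCLUSION

We determined how many consecutive modulo samples are needed to unfold all bounded bandlimited signals, for fixed $T<1/3$ and large dynamic range. For exact data the answer is governed by the smallest signal that imitates a ramp, and its second-order term comes from an Airy transition outside the window. For exponentially accurate data, the curve (12) gives the leading-order price of a shorter window.

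These thresholds concern the full bandlimited class, and we make no optimality claim for signals of fixed sparsity. The second-order terms for $d\ge2$, and for noisy data, remain open.

## 5. REFERENCES

[1] A. Bhandari, F. Krahmer, and R. Raskar, "Unlimited sampling of sparse signals," *IEEE ICASSP*, 2018.

[2] A. Bhandari, F. Krahmer, and R. Raskar, "On unlimited sampling," *SampTA*, 2017; "On unlimited sampling and reconstruction," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[3] A. Bhandari and F. Krahmer, "On identifiability in unlimited sampling," *SampTA*, 2019.

[4] E. Romanov and O. Ordentlich, "Above the Nyquist rate, modulo folding does not hurt," *IEEE Signal Process. Lett.*, vol. 26, 2019.

[5] J. L. Romero and I. Shafkulovska, "Stability in unlimited sampling," arXiv:2603.24425, 2026.

[6] A. Bhandari, F. Krahmer, and T. Poskitt, "Unlimited sampling from theory to practice: Fourier-Prony recovery and prototype ADC," arXiv:2105.05818, 2021.

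[7] Q. Zhang, J. Zhu, F. Qu, Z. Zhu, and D. W. Soh, "On the identifiability from modulo measurements under DFT sensing matrix," arXiv:2401.00194, 2024.

[8] W. Yan, Z. Li, L. Gan, H. Liu, and G. Li, "Difference-based recovery for modulo sampling: Tightened bounds and robustness guarantees," arXiv:2509.12971, 2025.

[9] H. J. Landau, "Extrapolating a band-limited function from its samples taken in a finite interval," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[10] W. Huang and H. Zhang, "Sharp rates for optimal recovery of bandlimited functions from localized oversampling," arXiv:2611.11461, 2026.

[11] G. Pólya, "Über ganzwertige ganze Funktionen," *Rend. Circ. Mat. Palermo*, vol. 40, 1915.

[12] V. S. Videnskii, "Extremal estimates for the derivative of a trigonometric polynomial on an interval shorter than its period," *Soviet Math. Dokl.*, vol. 1, 1960.

[13] E. A. Rakhmanov, "Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable," *Sb. Math.*, vol. 187, 1996.

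[14] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[15] F. W. J. Olver et al., eds., *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

[16] E. Makai, "On a monotonic property of certain Sturm–Liouville functions," *Acta Math. Acad. Sci. Hungar.*, vol. 3, 1952.

[17] E. M. Stein, *Harmonic Analysis*. Princeton University Press, 1993.

[18] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
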